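\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Explicit restricted isometries for low-rank matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random measurements are known to satisfy the restricted isometry property (RIP) for low-rank matrices. In this note, we give a deterministic construction for $n\times n$ matrices of rank at most $r$, with distortion $\delta$ and $O(\delta^{-2}(rn)^{3/2}\log n)$ Pauli measurements. To our knowledge, no explicit operator with $n^{2-c}$ measurements, for any fixed $c>0$, was known to have even the weak RIP, even in rank one. The construction also gives explicit restricted isometries for low-rank tensors, explicit randomizing maps in the operator norm, and explicit quantum channels that violate the additivity of the minimum output R\'enyi entropy as strongly as the random examples of Hayden and Winter.
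\end{abstract}

\section{Introduction}

The weak RIP of Lecu\'e and Mendelson \cite{LM} asks for a lower bound on sparse vectors, and for an upper bound on the basis vectors only. Zhang \cite{Zhang} extended it to general atoms and showed that it implies the robust width property of \cite{CM}, and hence stable and robust recovery. His two examples are sparse vectors and low-rank matrices. For vectors, the upper bound is just a normalization of the columns. For matrices, it must hold on every matrix of rank one, and it is not clear how to write down an operator that has the weak RIP and compresses substantially. Random operators do much more: the full RIP for rank $r$, introduced in \cite{RFP}, holds with $O(rn)$ Gaussian measurements \cite{CP} and with $O(rn\log^6n)$ random Pauli measurements \cite{Liu}. In this note, we construct an operator with the full RIP from $O((rn)^{3/2}\log n)$ Pauli measurements, without randomness.

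The closest earlier work concerns $k$-sparse vectors. There Bourgain, Dilworth, Ford, Konyagin and Kutzarova \cite{BDFKK} first went below $k^2$ explicit measurements, and K\"ummerle and Mixon \cite{KM} recently reached $k^{3/2+o(1)}$. We obtain the same exponent, with $k$ replaced by $rn$. A sparse RIP does not imply a low-rank one, and the explicit results for matrices that we know of are of a different kind. Forbes and Shpilka \cite{FS} recover matrices of rank $r$ exactly from $O(rn)$ measurements, with no isometry estimate. The Hurwitz--Radon identities preserve the norm of real rank-one matrices with $O(n^2/\log n)$ measurements. The shorter identities of Hrube\v{s} \cite{Hrubes} use squares of complex numbers and do not give isometries.

The key observation is that the autocorrelation of a matrix under Pauli conjugation is dominated by those of its two absolute values, which are nonnegative. For this reason it is enough to control the Fourier coefficients of the sampling set from one side, and this costs far fewer samples than two-sided control. The other ingredients are classical. The positivity argument is that of Delsarte's linear programming bound \cite{Delsarte}. The sampling set comes from the elliptic quadric, familiar from two-weight codes \cite{CK}, and we add to it a small-bias set \cite{NN}. We claim no novelty for what these ingredients give for sparse vectors.

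\section{Restricted isometry and Pauli measurements}

\subsection{RIP, weak RIP and robust width}

Let $\mathcal H=\CC^{n\times n}$, with inner product $\langle X,Y\rangle=\tr(X^*Y)$ and Frobenius norm $\|\cdot\|_F$. The atoms are the rank-one matrices of norm one, and the atomic norm is the nuclear norm $\|\cdot\|_*$. Our operators have real coefficients, so they also serve for real matrices. We write $\log$ for the logarithm to base $2$, and $C$ for absolute constants.

\begin{definition}[RIP and weak RIP, \cite{RFP,Zhang}]
A linear operator $\Phi:\mathcal H\to\CC^m$ has the $(r,\delta)$-RIP if
$$(1-\delta)\|X\|_F^2\le\|\Phi X\|_2^2\le(1+\delta)\|X\|_F^2$$
whenever $X$ has rank at most $r$. It has the $(r,\alpha,\beta)$-weak RIP if
\begin{enumerate}
\item[a)] $\|\Phi X\|_2\ge\alpha\|X\|_F$ whenever $X$ has rank at most $r$, and
\item[b)] $\|\Phi X\|_2\le\beta\|X\|_F$ whenever $X$ has rank one.
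\end{enumerate}
\end{definition}

\begin{definition}[robust width property, \cite{CM}]
The operator $\Phi$ has the $(\rho,\alpha)$-robust width property if $\|\Phi X\|_2\ge\alpha\|X\|_F$ whenever $\|X\|_F>\rho\|X\|_*$.
\end{definition}

An argument of Hayden and Winter \cite{HW} shows why b) is hard to verify. Let $E_{xy}$ be the matrix units. The matrix $Y=n^{-1}\sum_{x,y}E_{xy}\otimes E_{xy}$ has rank one and norm one, and a) gives
$$\|(\Phi\otimes\overline\Phi)Y\|_2^2=\frac{\|\Phi\Phi^*\|_F^2}{n^2}\ge\frac{(\tr\Phi\Phi^*)^2}{mn^2}\ge\frac{\alpha^4n^2}{m}.$$
So an estimate for $\beta$ that is multiplicative under tensor products, as the usual estimates by singular values are, cannot give $\beta=O(\alpha)$ unless $m$ is of order $n^2$.

\subsection{Pauli measurements}

Let $n=2^d$, index the canonical basis of $\CC^n$ by $\FF_2^d$, and put $V=\FF_2^d\times\FF_2^d$. For $u=(a,b)\in V$, the real Pauli matrix $W_u$ is the signed permutation matrix given by
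$$W_ue_x=(-1)^{b\cdot x}e_{x+a}.$$
The matrices $W_u/\sqrt n$ form an orthonormal basis of $\mathcal H$, and
$$W_vW_uW_v^T=(-1)^{[u,v]}W_u,\qquad\text{where }[(a,b),(a',b')]=a\cdot b'+a'\cdot b.$$
The bilinear form $[\cdot,\cdot]$ is nondegenerate.

\begin{definition}[Pauli operator and bias]
Let $\Omega=(u_1,\dots,u_m)$ be a list of elements of $V$, with repetitions allowed. Its Pauli operator and its bias are
$$\Phi_\Omega X=\sqrt{\frac nm}\,\bigl(\tr(W_{u_j}^TX)\bigr)_{j=1}^m,\qquad b_\Omega(v)=\frac1m\sum_{j=1}^m(-1)^{[u_j,v]}.$$
\end{definition}

The autocorrelation of $X\in\mathcal H$ is the function $c_X(v)=\langle X,W_vXW_v^T\rangle$ on $V$. Expanding $X$ in the Pauli basis, we find
$$c_X(v)=\frac1n\sum_{u\in V}(-1)^{[u,v]}|\tr(W_u^TX)|^2.$$
By Fourier inversion, $\sum_v(-1)^{[u,v]}c_X(v)=n|\tr(W_u^TX)|^2$. Consequently,
\begin{equation}\label{basic}
c_X(0)=\|X\|_F^2,\qquad \sum_{v\in V}c_X(v)=n|\tr X|^2,\qquad \sum_{v\in V}b_\Omega(v)c_X(v)=\|\Phi_\Omega X\|_2^2.
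\end{equation}

\section{Main results}

Our main result is a two-sided form of the inequality that is derived from the weak RIP in \cite{Zhang}.

\begin{theorem}[explicit RIP for low-rank matrices]\label{main}
Let $1\le r\le n$ and $0<\delta<1$. A deterministic algorithm, running in time polynomial in $n$ and $1/\delta$, constructs a linear operator $\Phi:\CC^{n\times n}\to\CC^m$ with
$$m\le C\delta^{-2}(rn)^{3/2}\log(2n)$$
such that every $X\in\CC^{n\times n}$ satisfies
\begin{equation}\label{twosided}
\Bigl|\,\|\Phi X\|_2^2-\|X\|_F^2\,\Bigr|\le\frac\delta2\left(\|X\|_F^2+\frac{\|X\|_*^2}{r}\right).
\end{equation}
In particular, $\Phi$ has the $(r,\delta)$-RIP and the $(r,\sqrt{1-\delta},\sqrt{1+\delta})$-weak RIP. If $n$ is a power of two, then $\Phi$ is a Pauli operator.
\end{theorem}

\begin{proof}
The RIP follows from \eqref{twosided}, since $\|X\|_*^2\le r\|X\|_F^2$ when $X$ has rank at most $r$. Padding with zeros, we may assume that $n$ is a power of two. There are four steps.

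\textbf{Step 1:} We dominate the autocorrelation. Let $X=\sum_is_if_ig_i^*$ be a singular value decomposition, and put
$$A=\sum_is_if_if_i^*,\qquad B=\sum_is_ig_ig_i^*,\qquad w=\frac{c_A+c_B}{2}.$$
From the definition of the autocorrelation,
$$c_X(v)=\sum_{i,j}s_is_j\,(f_i^*W_vf_j)\,\overline{(g_i^*W_vg_j)},$$
and in the same way
$$c_A(v)=\sum_{i,j}s_is_j|f_i^*W_vf_j|^2,\qquad c_B(v)=\sum_{i,j}s_is_j|g_i^*W_vg_j|^2.$$
Apply $|zz'|\le(|z|^2+|z'|^2)/2$ to each term of $c_X(v)$. Both $A$ and $B$ have Frobenius norm $\|X\|_F$ and trace $\|X\|_*$, so together with \eqref{basic} we obtain
\begin{equation}\label{dom}
|c_X(v)|\le w(v)\quad(v\in V),\qquad w(0)=\|X\|_F^2,\qquad\sum_{v\in V}w(v)=n\|X\|_*^2.
\end{equation}

\textbf{Step 2:} Suppose that a list $\Omega_0$ satisfies, for some $K>0$, the one-sided bound
\begin{equation}\label{onesided}
b_{\Omega_0}(v)\le\frac1K\qquad\text{for all }v\ne0.
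\end{equation}
Negative values of the bias are not restricted. We claim that, for every $X\in\mathcal H$,
\begin{equation}\label{abs}
\sum_{v\ne0}|b_{\Omega_0}(v)|\,|c_X(v)|\le\|X\|_F^2+\frac{2n}{K}\|X\|_*^2.
\end{equation}
Indeed, \eqref{onesided} gives $|b_{\Omega_0}(v)|\le2/K-b_{\Omega_0}(v)$ for $v\ne0$. Since $w\ge0$ and $b_{\Omega_0}(0)=1$, it follows from \eqref{dom} and \eqref{basic} that
\begin{align*}
\sum_{v\ne0}|b_{\Omega_0}(v)|\,|c_X(v)|
&\le\frac2K\sum_{v\in V}w(v)+w(0)-\sum_{v\in V}b_{\Omega_0}(v)w(v)\\
&=\frac{2n}{K}\|X\|_*^2+\|X\|_F^2-\frac{\|\Phi_{\Omega_0}A\|_2^2+\|\Phi_{\Omega_0}B\|_2^2}{2}.
\end{align*}
Dropping the last term proves \eqref{abs}.

\textbf{Step 3:} We construct a list of about $K^{3/2}$ elements that satisfies \eqref{onesided}. Let $p\ge2$ be a power of two with $p^2\ge n$. Let $\Tr:\FF_p\to\FF_2$ be the trace, and put $\psi(t)=(-1)^{\Tr t}$. Choose $\gamma\in\FF_p$ so that $x^2+x+\gamma$ is irreducible, and define
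$$Q(y)=y_1y_2+y_3^2+y_3y_4+\gamma y_4^2,\qquad\mathcal C=\{y\in\FF_p^4:Q(y)=0\}.$$
The polar form of $Q$,
$$(y,z):=Q(y+z)+Q(y)+Q(z)=y_1z_2+y_2z_1+y_3z_4+y_4z_3,$$
is nondegenerate.

Fix $t\in\FF_p\setminus\{0\}$. We have $\sum_{y_1,y_2}\psi(ty_1y_2)=p$. The form $y_3^2+y_3y_4+\gamma y_4^2$ is the norm from $\FF_{p^2}$ to $\FF_p$. It vanishes once and takes each nonzero value $p+1$ times, so its character sum is $1-(p+1)=-p$. Hence $\sum_y\psi(tQ(y))=-p^2$. Since $tQ(y)+(y,z)=tQ(y+z/t)+Q(z)/t$, we get
$$\sum_{y\in\FF_p^4}\psi\bigl(tQ(y)+(y,z)\bigr)=-p^2\,\psi(Q(z)/t).$$
Averaging the left-hand side over all $t\in\FF_p$, including $t=0$, gives
\begin{equation}\label{cone}
\sum_{y\in\mathcal C}\psi\bigl((y,z)\bigr)=p^3\,\mathbf 1_{\{z=0\}}+p-p^2\,\mathbf 1_{\{Q(z)=0\}}.
\end{equation}
Thus $|\mathcal C|=p^3-p^2+p$, and the sum in \eqref{cone} is at most $p$ for every $z\ne0$.

Since $|V|=n^2\le p^4$, there is an injective $\FF_2$-linear map $\iota:V\to\FF_p^4$, and any such map will do. Let $\pi:\FF_p^4\to V$ be its adjoint, which is the $\FF_2$-linear map determined by
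$$[\pi(y),v]=\Tr\,(y,\iota(v))\qquad(y\in\FF_p^4,\ v\in V).$$
Put $\Omega_0=(\pi(y))_{y\in\mathcal C}$. Then $|\mathcal C|\,b_{\Omega_0}(v)$ is the sum in \eqref{cone} with $z=\iota(v)$. Therefore \eqref{onesided} holds with
$$K=p^2-p+1\ge\tfrac34p^2.$$

\textbf{Step 4:} We reduce the bound \eqref{abs} by the factor $\varepsilon=\delta/2$. Let $p$ be the least power of two with $p^2\ge3rn$. Then $K\ge2rn$ and $|\mathcal C|\le p^3\le(12rn)^{3/2}$.

We need a list $T=(t_1,\dots,t_\ell)$ in $V$ with $|b_T(v)|\le\varepsilon$ for all $v\ne0$. The standard greedy method finds one of length $\ell=\lceil2\varepsilon^{-2}\ln(2n^2)\rceil$. Namely, put
$$\Psi_j=\sum_{v\ne0}\cosh\Bigl(\varepsilon\sum_{i\le j}(-1)^{[t_i,v]}\Bigr).$$
The average of $\Psi_{j+1}$ over the $n^2$ choices of $t_{j+1}$ is $\Psi_j\cosh\varepsilon$. Choosing the best element each time gives $\Psi_\ell\le n^2e^{\ell\varepsilon^2/2}$. Hence, for $v\ne0$,
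$$\varepsilon\ell\,|b_T(v)|\le\ln(2n^2)+\ell\varepsilon^2/2\le\ell\varepsilon^2.$$

Let $\Omega$ be the list of the $m=\ell\,|\mathcal C|$ sums $u+t$ with $u\in\Omega_0$ and $t\in T$, and let $\Phi=\Phi_\Omega$. Then $b_\Omega=b_{\Omega_0}b_T$. By \eqref{basic} and \eqref{abs},
$$\Bigl|\,\|\Phi X\|_2^2-\|X\|_F^2\,\Bigr|=\Bigl|\sum_{v\ne0}b_T(v)\,b_{\Omega_0}(v)\,c_X(v)\Bigr|\le\varepsilon\left(\|X\|_F^2+\frac{\|X\|_*^2}{r}\right).$$
This is \eqref{twosided}, and every step of the construction takes polynomial time.
\end{proof}

The greedy list $T$ may be replaced by an algebraic one from \cite{AGHP}, of length $O(\delta^{-2}\log^2(2n))$. Each measurement is then given by a formula, at the cost of one more logarithm. Rectangular matrices are handled by cutting them into square blocks and applying $\Phi$ to each block.

We now draw three consequences. The first uses the following result of Cahill and Mixon \cite[Theorem 3 and Section 4.4]{CM}. Suppose that $\Phi$ has the $(\rho,\alpha)$-robust width property with $\rho\le1/(4\sqrt{2r})$. Then, for every $X^\natural\in\mathcal H$ and $\|e\|_2\le\epsilon$, each solution $\widehat X$ of
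\begin{equation}\label{bp}
\text{minimize }\|X\|_*\quad\text{subject to}\quad\|\Phi X-(\Phi X^\natural+e)\|_2\le\epsilon
\end{equation}
satisfies $\|\widehat X-X^\natural\|_F\le4\rho\|X^\natural-Y\|_*+2\epsilon/\alpha$ for all $Y$ of rank at most $r$.

\begin{theorem}[stable and robust recovery]
Let $\Phi$ be the operator of Theorem \ref{main} with $\delta=1/22$. For every $X^\natural\in\mathcal H$, every $e$ with $\|e\|_2\le\epsilon$ and every $Y$ of rank at most $r$, each solution of \eqref{bp} satisfies
$$\|\widehat X-X^\natural\|_F\le\frac{\|X^\natural-Y\|_*}{\sqrt{2r}}+4\epsilon.$$
\end{theorem}

\begin{proof}
Put $\rho=1/(4\sqrt{2r})$. If $\|X\|_F>\rho\|X\|_*$, then $\|X\|_*^2/r<32\|X\|_F^2$, and \eqref{twosided} gives $\|\Phi X\|_2^2\ge(1-33/44)\|X\|_F^2$. So $\Phi$ has the $(\rho,1/2)$-robust width property.
\end{proof}

The second consequence concerns another family of atoms. A tensor in $(\CC^n)^{\otimes q}$ has rank at most $r$ if it is a sum of $r$ product vectors. We compose our operators along a binary tree, as is done for random sketches in \cite{Ahle}. For fixed $q$, $r$ and $\delta$, this reduces the dimension from $n^q$ to $O(n^{q^{0.585}})$.

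\begin{theorem}[explicit RIP for low-rank tensors]
Let $q\ge2$ be a power of two, let $1\le r\le n$ and $0<\delta<1$, and put $L=\log(2nrq/\delta)$ and $\theta=\log(3/2)<0.585$. There is an explicit linear operator $\Phi:(\CC^n)^{\otimes q}\to\CC^m$ with
$$m\le\bigl(Cnr^3q^6\delta^{-4}L^2\bigr)^{q^\theta}$$
such that $(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2$ for every tensor $x$ of rank at most $r$.
\end{theorem}

\begin{proof}
Put $\delta'=\delta/(2q)$. Apply an operator with the $(r,\delta')$-RIP to two modes of a tensor of rank at most $r$. Every slice obtained by fixing the other indices is a matrix of rank at most $r$, so the squared norm changes by a factor between $1-\delta'$ and $1+\delta'$. The image has one mode fewer and still has rank at most $r$.

Now pair the modes, apply Theorem \ref{main} to each pair, and repeat. After $\log q$ rounds and $q-1$ applications, one mode remains. The squared norm has changed by a factor between $(1-\delta')^q\ge1-\delta$ and $(1+\delta')^q\le1+\delta$.

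Let $n_j$ be the dimension of a mode after $j$ rounds, and put $D=C_1r^{3/2}q^3\delta^{-2}L$. We show by induction that $D^2n_j\le(D^2n)^{(3/2)^j}$ for $j\le\log q$, if the absolute constant $C_1$ is large enough. The case $j=0$ is trivial. If the bound holds for $j$, then $\log(2n_j)\le q\log(D^2n)\le(8+2\log C_1)qL$. Hence
$$n_{j+1}\le4Cq^2\delta^{-2}(rn_j)^{3/2}\log(2n_j)\le Dn_j^{3/2},$$
that is, $D^2n_{j+1}\le(D^2n_j)^{3/2}$. The case $j=\log q$ gives the bound on $m$.
\end{proof}

The third consequence makes two random constructions of quantum information theory explicit. A state is a positive semidefinite operator of trace one, and a channel is a completely positive linear map that preserves the trace.

\begin{definition}[\cite{HLSW,HW}]
A channel $\mathcal R$ on $\CC^{n\times n}$ is $\delta$-randomizing if $\|\mathcal R(\sigma)-I/n\|_{\rm op}\le\delta/n$ for every state $\sigma$. For $s>1$, the minimum output R\'enyi entropy of a channel $\mathcal N$ is
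$$H_s(\mathcal N)=\min_\sigma\frac{\log\tr\bigl(\mathcal N(\sigma)^s\bigr)}{1-s},$$
where the minimum is over all input states.
\end{definition}

Hayden, Leung, Shor and Winter \cite{HLSW} showed that averaging over $O(\delta^{-2}n\log n)$ random unitaries is $\delta$-randomizing. The explicit maps of Ambainis and Smith \cite{AS}, which use small-bias sets of Pauli matrices, randomize in the trace norm. In the operator norm their estimate gives nothing below $n^2$ unitaries.

Hayden and Winter \cite{HW} found random channels for which the ratio $H_s(\mathcal N\otimes\overline{\mathcal N})/H_s(\mathcal N)$ tends to $1$, whereas additivity would make it $2$. Explicit counterexamples to additivity were given for $s>2$ in \cite{GHP} and for all $s>1$ in \cite{DL}. Part b) below attains the limiting ratio $1$, with entropies of order $\log n$.

\begin{theorem}[explicit randomizing and nonadditive channels]\mbox{}
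\begin{enumerate}
\item[a)] Let $n$ be a power of two and let $0<\delta<1$. There is an explicit list of $m\le C\delta^{-2}n^{3/2}\log(2n)$ Pauli matrices such that $\mathcal R(\sigma)=\frac1m\sum_jW_{u_j}\sigma W_{u_j}^T$ is $\delta$-randomizing.
\item[b)] Let $s>1$ and $h=\lceil2/(s-1)\rceil$. For every power of two $\tau\ge4$, there is an explicit channel $\mathcal N$, with output dimension $n=\tau^{3h+7}$ and input dimension at most $n^2$, such that
$$H_s(\mathcal N)\ge\frac{2s\log\tau-3s-1}{s-1}\qquad\text{and}\qquad H_s(\mathcal N\otimes\mathcal N)\le H_s(\mathcal N)+\frac{3s+1}{s-1}.$$
\end{enumerate}
\end{theorem}

\begin{proof}
a) Take the list of Theorem \ref{main} with $r=1$. For unit vectors $f$ and $g$,
$$g^*\mathcal R(ff^*)g=\frac1m\sum_j|g^*W_{u_j}f|^2=\frac1n\|\Phi(gf^*)\|_2^2\in\Bigl[\frac{1-\delta}n,\frac{1+\delta}n\Bigr].$$
This proves the claim for states of rank one, and the general case follows by convexity.

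b) Put $r=\tau^h$ and $p=\tau^{2h+4}$, so that $n^2=p^3\tau^2$ and $p^2=\tau rn$. Carry out Step 3 with this $p$, which gives $K\ge2rn$. Choose $\iota$ with image $\FF_p^3\times E$, where $E\subset\FF_p$ is an additive subgroup of size $\tau^2$. The kernel of $\pi$ is then contained in the line $\{(0,0,t,0):t\in\FF_p\}$. On each translate of this line, $Q$ is a monic quadratic polynomial in $t$. So every element occurs at most twice in $\Omega_0$.

Let $S=\pi(\mathcal C)$, regarded as a set, and let $\eta=|S|/n^2$. Then $|\mathcal C|/2\le|S|\le|\mathcal C|$, and hence
$$\frac{3}{8\tau^2}\le\eta\le\frac1{\tau^2}.$$
Let $\mathcal W\subset\mathcal H\cong\CC^n\otimes\CC^n$ be the span of $\{W_u:u\in S\}$, and let $\Pi$ be the orthogonal projection onto it. The channel $\mathcal N$ takes a state on $\mathcal W$ to its partial trace over the second factor. It sends the pure state given by a unit vector $X\in\mathcal W$ to $XX^*$.

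If $Y$ has rank at most $r$, then \eqref{basic} and \eqref{abs} give $\|\Phi_{\Omega_0}Y\|_2^2\le3\|Y\|_F^2$. Therefore
$$\|\Pi Y\|_F^2\le\frac{|\mathcal C|}{n^2}\|\Phi_{\Omega_0}Y\|_2^2\le6\eta\|Y\|_F^2.$$
Let $X\in\mathcal W$ have norm one, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $XX^*$, and let $Y$ be the sum of the first $r$ terms of a singular value decomposition of $X$. Then
$$\|Y\|_F^2=\langle X,Y\rangle=\langle X,\Pi Y\rangle\le\sqrt{6\eta}\,\|Y\|_F.$$
Thus $\lambda_1+\dots+\lambda_r\le6\eta$, and $\lambda_i\le6\eta/r$ for $i>r$. Since $r^{1-s}\le\tau^{-2}\le6\eta$, we obtain
$$\sum_i\lambda_i^s\le(6\eta)^s+(6\eta/r)^{s-1}\le2(6\eta)^s.$$
By convexity, $\tr(\mathcal N(\sigma)^s)$ obeys the same bound for every state $\sigma$. Hence
\begin{equation}\label{single}
H_s(\mathcal N)\ge\frac{s\log(1/\eta)-3s-1}{s-1},
\end{equation}
which gives the first inequality.

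For the second we use the maximally entangled input, as in \cite{HW}. The $n^2\times n^2$ matrix
$$Z=\frac1{n\sqrt{|S|}}\sum_{u\in S}W_u\otimes W_u$$
is a unit vector of $\mathcal W\otimes\mathcal W$, and its output under $\mathcal N\otimes\mathcal N$ is $ZZ^*$. Each $W_u$ is real orthogonal, so $W_u\otimes W_u$ fixes $\sum_xe_x\otimes e_x$. Thus $\sqrt\eta$ is an eigenvalue of $Z$, and $\tr((ZZ^*)^s)\ge\eta^s$. It follows that $H_s(\mathcal N\otimes\mathcal N)\le s\log(1/\eta)/(s-1)$. Comparing this with \eqref{single} finishes the proof.
\end{proof}

Theorem \ref{main} does not reach the order $rn$ attained by random operators. For fixed $\delta$, it uses fewer than $n^2$ measurements only for ranks up to about $n^{1/3}/\log^{2/3}n$. A better list in Step 3 would not help, by a third-moment argument known from the study of the second eigenvalue of regular graphs \cite{RST}. Indeed, let a list of $M$ elements satisfy \eqref{onesided}, let $\mu$ be its empirical distribution, and put $N=n^2$. The function that equals $1/K-b_{\Omega_0}(v)$ for $v\ne0$ and vanishes at $0$ is nonnegative. Hence its Fourier coefficients
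$$1-\frac1K+\frac NK\,\mathbf 1_{\{u=0\}}-N\mu(u)$$
have a nonnegative sum of cubes, and the one at $u=0$ is nonnegative. Using $(1-x)^3\le2-x^3/8$ for $x\ge0$, we get
$$\frac{N^3}{M^2}\le\sum_u(N\mu(u))^3\le16N+9\Bigl(1+\frac NK\Bigr)^3.$$
So $M$ is at least a constant multiple of $\min\{n^2,K^{3/2}\}$. Whether another explicit construction can lower the exponent $3/2$ remains open.

\begin{thebibliography}{99}\small

\bibitem{Ahle} T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff and A. Zandieh, Oblivious sketching of high-degree polynomial kernels, \emph{Proc. SODA}, 2020.

\bibitem{AGHP} N. Alon, O. Goldreich, J. H{\aa}stad and R. Peralta, Simple constructions of almost $k$-wise independent random variables, \emph{Random Structures Algorithms} 3 (1992).

\bibitem{AS} A. Ambainis and A. Smith, Small pseudo-random families of matrices: derandomizing approximate quantum encryption, \emph{Proc. RANDOM}, 2004.

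\bibitem{BDFKK} J. Bourgain, S. Dilworth, K. Ford, S. Konyagin and D. Kutzarova, Explicit constructions of RIP matrices and related problems, \emph{Duke Math. J.} 159 (2011).

\bibitem{CM} J. Cahill and D. G. Mixon, Robust width: a characterization of uniformly stable and robust compressed sensing, arXiv:1408.4409.

\bibitem{CK} R. Calderbank and W. M. Kantor, The geometry of two-weight codes, \emph{Bull. London Math. Soc.} 18 (1986).

\bibitem{CP} E. J. Cand\`es and Y. Plan, Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements, \emph{IEEE Trans. Inform. Theory} 57 (2011).

\bibitem{Delsarte} P. Delsarte, An algebraic approach to the association schemes of coding theory, \emph{Philips Res. Rep. Suppl.} 10 (1973).

\bibitem{DL} H. Derksen and B. Lovitz, Constructive counterexamples to the additivity of minimum output R\'enyi entropy of quantum channels for all $p>1$, preprint, 2025.

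\bibitem{FS} M. A. Forbes and A. Shpilka, On identity testing of tensors, low-rank recovery and compressed sensing, \emph{Proc. STOC}, 2012.

\bibitem{GHP} A. Grudka, M. Horodecki and {\L}. Pankowski, Constructive counterexamples to the additivity of the minimum output R\'enyi entropy of quantum channels for all $p>2$, \emph{J. Phys. A} 43 (2010).

\bibitem{HLSW} P. Hayden, D. Leung, P. W. Shor and A. Winter, Randomizing quantum states: constructions and applications, \emph{Comm. Math. Phys.} 250 (2004).

\bibitem{HW} P. Hayden and A. Winter, Counterexamples to the maximal $p$-norm multiplicativity conjecture for all $p>1$, \emph{Comm. Math. Phys.} 284 (2008).

\bibitem{Hrubes} P. Hrube\v{s}, A subquadratic upper bound on sum-of-squares composition formulas, \emph{Proc. CCC}, 2024.

\bibitem{KM} C. K\"ummerle and D. G. Mixon, Explicit restricted isometries with $k=m^{2/3-o(1)}$, arXiv:2611.14475.

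\bibitem{LM} G. Lecu\'e and S. Mendelson, Sparse recovery under weak moment assumptions, \emph{J. Eur. Math. Soc.} 19 (2017).

\bibitem{Liu} Y.-K. Liu, Universal low-rank matrix recovery from Pauli measurements, \emph{Adv. Neural Inf. Process. Syst.} 24 (2011).

\bibitem{NN} J. Naor and M. Naor, Small-bias probability spaces: efficient constructions and applications, \emph{SIAM J. Comput.} 22 (1993).

\bibitem{RST} E. R\"aty, B. Sudakov and I. Tomon, Positive discrepancy, MaxCut, and eigenvalues of graphs, preprint, 2023.

\bibitem{RFP} B. Recht, M. Fazel and P. A. Parrilo, Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization, \emph{SIAM Rev.} 52 (2010).

\bibitem{Zhang} H. Zhang, A remark on weaken restricted isometry property in compressed sensing, arXiv:1504.00086.

\end{thebibliography}

\end{document}
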